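\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sq}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dl}{d_\lambda}
\newcommand{\ul}[1]{\underline{#1}}
\begin{document}

\title{Time-Reversal MUSIC in a Multiply Scattering Poisson Cloud:\\
Short-Wavelength Limit of the Null Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit of the null spectrum of Time-Reversal Multiple Signal
Classification (TR-MUSIC) when all orders of scattering matter and the noise is
comparable to the signal. Identical Foldy--Lax scatterers form a Poisson cloud in
two or three dimensions and are probed by two flat half-wavelength arrays. The
wavelength tends to zero at fixed optical thickness. For every bounded density
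and every nonzero scattering coefficient, lossless ones included, the
singular-value law of the multistatic matrix converges. The limit is determined
by a nonlinear transport system on straight lines. If the elements of each array
outnumber the scatterers by a fixed ratio, the same system gives the null spectra
at every fixed noise level, with convergence in mean over the scatterers and over
the background. For absorbing scatterers, strong noise and no line of sight
between the arrays through the cloud, the depth of a null is expressed through
radiative transfer. An example shows that this depth can be negative.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ime}-Reversal (TR) imaging locates scatterers by sending
recorded fields back, physically or numerically, through a known
background~\cite{Fink}. Its data are collected in the Multistatic Data Matrix
(MDM), which has one entry for each Transmit-Receive (Tx-Rx) pair. TR-MUSIC
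projects the Green vector of a trial point on the noise subspace of the MDM, and
looks for the minima of the resulting \emph{null spectrum}~\cite{Devaney}. A main
attraction is that, without noise, the nulls remain exact under the Foldy--Lax
(FL) model of multiple scattering~\cite{Marengo}.\footnote{\emph{Notation} -
$(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^\dagger$ denote transpose, conjugate and
adjoint; $j$ is the imaginary unit; $\Re\bm A=(\bm A+\bm A^\dagger)/2$;
$\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius
norm; $\Sq$ is the unit sphere, with surface measure $d\theta$; $\ul{\bm A}$ is
the upper-left $2\times2$ block of a $3\times3$ matrix, and $2\times2$ matrices
are padded with zeros in $3\times3$ formulas; constants $C$ do not depend on the
wavelength.}

The effect of noise is well understood for a fixed set of scatterers at high
Signal-to-Noise Ratio (SNR). The localization error was obtained
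in~\cite{CRS}. Ciuonzo and Salvo Rossi~\cite{CSR} found the law of the null
spectrum, and used it to compare the stability of the TR-MUSIC variants. Random
matrix methods cover large arrays and finitely many scatterers~\cite{Garnier},
and recovery guarantees hold under sparsity or separation
conditions~\cite{Fannjiang,FN}. These results do not describe a cloud that is
several mean free paths thick. There the rank of the MDM is proportional to its
size, and the Born series need not converge.

For such media the singular values have been studied
experimentally~\cite{Aubry}, and approximate laws have been proposed for related
Euclidean random matrices~\cite{SG}. Rigorous kinetic limits such as~\cite{EE}
concern intensities, which correspond to the first moment of the squared
singular values. Rigorous results on transmission eigenvalues are available for
quasi-one-dimensional wires~\cite{BBD}. The closest work is that of Gaspard and
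Goetschy~\cite{GG}, which extends an idea of Nazarov~\cite{Nazarov}. By a
non-rigorous field-theoretic argument for Gaussian disorder, they obtain
transmission eigenvalues from a matrix transport equation of Eilenberger
type~\cite{Eilenberger}. The idea that such an equation governs singular values
is due to these authors. To our knowledge, no limit theorem of this kind has
been available for the FL model, nor a formula for its null spectrum.

This paper supplies both, for identical scatterers at Poisson positions and flat
arrays, as the wavelength tends to zero. Theorem~\ref{th1} gives the
singular-value law of the MDM and the weights that Green vectors put on its
singular vectors. It needs neither absorption nor small optical thickness.
Theorem~\ref{th2} gives the null spectra at any fixed noise level, provided each
array outnumbers the scatterers by a fixed ratio. The limits are deterministic,
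so that the image is statistically stable at a typical scatterer and at a typical
background point. Stability does not make it reliable: Theorem~\ref{th3}
exhibits absorbing clouds in which, under strong noise, the null spectrum is
\emph{higher} at a positive fraction of the scatterers than in the background
around them.

Sec.~\ref{sec:model} sets out the model and the results that we quote.
Sec.~\ref{sec:analysis} states and proves the limit theorems.
Sec.~\ref{sec:explicit} makes them explicit for arrays without a line of sight,
and Sec.~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

Let $p\in\{2,3\}$, $q=p-1$, and let $\lambda=2\pi/\kappa$ be the wavelength. With
$r=\|x-y\|$, the Green function is $\G(x,y)=\pi H_0^{(1)}(\kappa r)$ for $p=2$
and $\G(x,y)=-j\lambda e^{j\kappa r}/r$ for $p=3$. Other normalizations only
rescale the scattering coefficient. For $r\ge\lambda$,
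\begin{equation}
\G=\G_0(r)\,(1+O(\lambda/r)),\qquad
\G_0(r)\triangleq(\lambda/r)^{q/2}e^{j(\kappa r-q\pi/4)}.\label{eq:G0}
\end{equation}

Fix a compact convex set $\Omega\subset\mathbb R^p$ with nonempty interior. Fix a
bounded Borel function $\rho\ge0$ that vanishes outside $\Omega$, with
$n_0\triangleq\int\rho>0$. The scatterers $X=\{x_1,\dots,x_M\}$ form a Poisson
process of intensity $\lambda^{-q}\rho$. They share a fixed coefficient
$\tau\in\mathbb C\setminus\{0\}$, and we put $\zeta\triangleq-1/\tau$. They are
lossless if $2\Re\zeta=|\Sq|$ and \emph{absorbing} if $2\Re\zeta>|\Sq|$. Their
cross-section is of order $\lambda^q$, so the mean free path does not depend on
$\lambda$.

Each array consists of the points of a square lattice of spacing $\lambda/2$ in a
fixed flat \emph{panel}, that is, a segment if $p=2$ and a rectangle if $p=3$.
The line or plane of each panel is disjoint from $\Omega$. The numbers of
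elements satisfy $\lambda^qN_T\to n_T$ and $\lambda^qN_R\to n_R$. The Green
vectors $\bm g_t(x)$ and $\bm g_r(x)$ have entries $\G(s,x)$, where $s$ runs over
the array, and $\bm G_t$, $\bm G_r$ have columns $\bm g_t(x_k)$, $\bm g_r(x_k)$.
The measured MDM is
\begin{equation}
\bm K_n=\bm K+\bm W,\qquad
\bm K=\bm G_r(\tau^{-1}\bm I-\bm S)^{-1}\bm G_t^T,\label{eq:model}
\end{equation}
where $S_{ik}=\G(x_i,x_k)$ for $i\ne k$ and $S_{kk}=0$.\footnote{The inverse
exists almost surely, because the determinant is analytic in the positions and
is nonzero when they are far apart.} The noise $\bm W$ is independent of $X$ and
has independent proper complex Gaussian entries of mean zero and variance
$\sigma^2/N_T$. We keep $\sigma>0$ fixed, so $\|\bm W\|$ is of order one.
Unspecified limits are taken as $\lambda\to0$.

\subsection{TR-MUSIC Spatial Spectrum}

Let $\bar{\bm g}=\bm g/\|\bm g\|$. For $M<\min\{N_T,N_R\}$, let
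$\widetilde{\bm P}_r$ and $\widetilde{\bm P}_t$ project on the orthogonal
complements of the $M$ leading left and right singular vectors of $\bm K_n$. The
Rx, Tx and generalized null spectra are~\cite{Marengo,CSR}
\[
\mathcal P_r(x)=\|\widetilde{\bm P}_r\bar{\bm g}_r(x)\|^2,\qquad
\mathcal P_t(x)=\|\widetilde{\bm P}_t\bar{\bm g}_t(x)^*\|^2,\qquad
\mathcal P_{tr}=\mathcal P_t+\mathcal P_r .
\]
A spectrum has one limit in the background and another at the scatterers. For a
random function $f$ we therefore write $f\Rightarrow(f^\circ,f^\bullet)$ if
\[
\int_\Omega|f-f^\circ|\,dx+\lambda^q\sum_{k=1}^M|f(x_k)-f^\bullet(x_k)|
\longrightarrow0\quad\text{in probability}.
\]

\subsection{Review of Results on Waves and Random Matrices}

\emph{(R1) Helmholtz estimates.} Let $\kappa\ge1$. Restricted to a fixed ball,
the outgoing inverse of $\nabla^2+\kappa^2$ has $L^2$ operator norm
$O(1/\kappa)$~\cite{Agmon}. If $\Omega'$ is a neighborhood of $\Omega$,
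then~\cite{Sogge,KTZ}
\[
\|u\|_{L^4(\Omega)}\le C\kappa^{q/8}\big(\|u\|_{L^2(\Omega')}
+\kappa^{-1}\|(\nabla^2+\kappa^2)u\|_{L^2(\Omega')}\big).
\]

\emph{(R2) Poisson processes}~\cite{LP}. For a process of finite intensity
measure $\Pi$, the Mecke formula and the Poincar\'e inequality are
\[
\E\sum_{z\in X}F(z,X)=\int\E F(z,X\cup z)\,d\Pi(z),\qquad
\mathrm{var}\,F\le\int\E|F(X\cup z)-F(X)|^2d\Pi(z).
\]
If $f$ is real, $|f|\le b$ and $\int f^2d\Pi\le v$, then $\sum_{z\in X}f(z)$
deviates from its mean by more than $t$ with probability at most
$2(ev/bt)^{t/b}$ (Bennett), and at most $2e^{-t^2/(2v+bt)}$ (Bernstein).

\emph{(R3) Earle--Hamilton theorem}~\cite{EH}. Suppose that a holomorphic map
sends a bounded domain of a Banach space to a subset at positive distance from
the complement of the domain. Then it has a unique fixed point, and its iterates
converge geometrically.

\emph{(R4) Signal plus noise.} Let $N_R/N_T\to c\in(0,\infty)$. Let $\bm K$ be
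deterministic, and let the empirical eigenvalue law of $\bm K\bm K^\dagger$ tend
to a probability measure $\mu$. Then that of $\bm K_n\bm K_n^\dagger$ tends to a
law $\tilde\mu$, whose Stieltjes transform $v(z)=\int(t-z)^{-1}d\tilde\mu$ is
determined by~\cite{DS1}
\begin{equation}
v=\int\frac{b\,d\mu(t)}{t-\omega},\qquad b=1+c\sigma^2v,\qquad
\omega=zb^2-\sigma^2(1-c)b.\label{eq:DS}
\end{equation}
On $(0,\infty)$ the law $\tilde\mu$ has a density~\cite{DS2} and has mass
$\min\{1,1/c\}$.\footnote{For $c\le1$ and $z<0$, \eqref{eq:DS} gives
$c\sigma^2|z|v^2\le1$, which excludes an atom at zero. For $c>1$, transpose.}
For $z<0$ we have $\omega<0$. If moreover $\|\bm K\|$ is bounded, then, uniformly
over deterministic unit vectors $\bm u$~\cite{HLNV},
\[
\E\big|\bm u^\dagger[(\bm K_n\bm K_n^\dagger-z)^{-1}
-b(\bm K\bm K^\dagger-\omega)^{-1}]\bm u\big|^2\to0 .
\]

\section{Null-Spectrum Analysis}\label{sec:analysis}

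\subsection{The Transport System and the Main Results}

Consider the line $x+t\theta$, with $x\in\Omega$ and $\theta\in\Sq$. If it meets
the Rx panel at some $t>0$, at an angle $\vartheta$ from the normal, put
$\beta_r(x,\theta)=2^q/\cos\vartheta$. Otherwise put $\beta_r=0$. Define
$\beta_t$ in the same way for the Tx panel and $t<0$. Both functions are bounded.
Riemann sums give, uniformly on $\Omega$,
\[
\|\bm g_r(x)\|^2\to B_r(x)\triangleq\int\beta_r\,d\theta>0,\qquad
\|\bm g_t(x)\|^2\to\int\beta_t\,d\theta .
\]

Take a spectral parameter $\gamma\ge0$ and a regularization $\eps$ with
$\Re\eps>0$, and set
\[
\bm L(t,t')=\begin{bmatrix}\gamma\beta_r&1_{t<t'}&\gamma\beta_r\\
-1_{t>t'}&\gamma\beta_t&0\\ \gamma\beta_r&0&\gamma\beta_r\end{bmatrix},\qquad
\bm a=\begin{bmatrix}\eps&\zeta^*\\-\zeta&\eps\end{bmatrix}.
\]
The unknown is $\bm h:\Omega\to\mathbb C^{2\times2}$, and
$\bm m\triangleq\bm h^{-1}$. A linear equation is solved on each line, and the
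lines through a point are then coupled:
\begin{gather}
\bm\Psi_{x,\theta}(t)+\int\bm L(t,t')\,(\rho\bm m)(x+t'\theta)\,
\bm\Psi_{x,\theta}(t')\,dt'=\bm L(t,0),\label{eq:line}\\
\bm k(x)=\int_\Sq\bm\Psi_{x,\theta}(0)\,d\theta,\qquad
\bm h=\bm a+\ul{\bm k}.\label{eq:close}
\end{gather}

\begin{lemma}\label{lem:fix}
The system \eqref{eq:line}--\eqref{eq:close} has exactly one bounded Borel
solution with $\Re\bm h$ uniformly positive definite. It satisfies
$\Re\bm h\ge\Re\eps$, is the limit of the iteration started at $\bm a$, and is
holomorphic in $\eps$.
\end{lemma}

\begin{theorem}\label{th1}
In the model of Sec.~\ref{sec:model} there are deterministic probability measures
$\mu$, $\nu_x^\circ$, $\nu_x^\bullet$ on $[0,\infty)$ such that, for every bounded
continuous $\phi$,
\[
\frac{\mathrm{Tr}\,\phi(\bm K\bm K^\dagger)}{N_R}\to\int\phi\,d\mu
\ \text{ in probability},\qquad
\bar{\bm g}_r^\dagger\phi(\bm K\bm K^\dagger)\bar{\bm g}_r\Rightarrow
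\Big(\int\phi\,d\nu_x^\circ,\int\phi\,d\nu_x^\bullet\Big).
\]
They are determined by the following identities, valid for all $\gamma>0$:
\begin{align}
n_R\int\frac{\gamma^2t\,d\mu(t)}{1+\gamma^2t}
&=\lim_{\eps\downarrow0}\int\rho\,(\bm m\bm k)_{13}\,dx,\label{eq:mu}\\
\gamma B_r(x)\int\frac{d\nu_x^\circ(t)}{1+\gamma^2t}
&=\lim_{\eps\downarrow0}k_{33}(x)&&\text{in }L^1(\Omega),\label{eq:nuo}\\
\gamma B_r(x)\int\frac{d\nu_x^\bullet(t)}{1+\gamma^2t}
&=\lim_{\eps\downarrow0}(\bm k-\bm k\bm m\bm k)_{33}(x)
&&\text{in }L^1(\rho\,dx).\label{eq:nub}
\end{align}
\end{theorem}

\begin{theorem}\label{th2}
Assume also that $n_0<\min\{n_T,n_R\}$. Define $\tilde\mu$, $b$, $\omega$ by
\eqref{eq:DS} with $c=n_R/n_T$, and choose $t_*>0$ with
$\tilde\mu((t_*,\infty))=n_0/n_R$. For $\star\in\{\circ,\bullet\}$, let
$\tilde\nu_x^\star$ be the probability measure with Stieltjes transform
$\int b\,(t-\omega)^{-1}d\nu_x^\star(t)$. Then
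\[
\mathcal P_r\Rightarrow(\mathcal P_r^\circ,\mathcal P_r^\bullet),\qquad
\mathcal P_r^\star(x)=\tilde\nu_x^\star([0,t_*]).
\]
Exchanging the arrays gives the limits of $\mathcal P_t$, and the limits of
$\mathcal P_{tr}$ are the sums.
\end{theorem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fix}]
Suppose that $\Re\bm h\ge\delta>0$. In the unknown $\bm m\bm\Psi$, the first two
rows of \eqref{eq:line} involve the operator $\bm h+\ul{\bm L}\rho$ on
$L^2(\rho\,dt)$. The Hermitian part of the kernel $\ul{\bm L}$ is the constant
$\mathrm{diag}(\gamma\beta_r,\gamma\beta_t)$. Hence this operator has an inverse
of norm at most $1/\delta$. So $\bm k$ is a holomorphic function of $\bm h$, and
$\|\bm k\|\le C+C/\delta$.

For $\bm v\in\mathbb C^2$ put $\bm\psi=\ul{\bm\Psi}\bm v$. Then
$\bm\psi=\ul{\bm L}\bm s$ for the measure
$\bm s=\bm v\delta_0-\rho\bm m\bm\psi\,dt$. Since
$\Re\langle\bm s,\ul{\bm L}\bm s\rangle\ge0$,
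\begin{equation}
\Re\,\bm v^\dagger\bm\psi(0)\ge\delta\int\rho\,\|\bm m\bm\psi\|^2dt.
\label{eq:ward}
\end{equation}
In particular $\Re\ul{\bm k}\ge0$. Thus (R3) applies to
$\bm h\mapsto\bm a+\ul{\bm k}$ on the domain
$\{\inf\Re\bm h>\Re\eps/2,\ \sup\|\bm h\|<D\}$, for every large $D$. The iterates
converge locally uniformly in $\eps$, which gives holomorphy. (This use of (R3)
follows~\cite{HRS}.)
\end{IEEEproof}

\subsection{Linearization of the MDM}

We use a form of Girko's Hermitization~\cite{Girko}. Let $\G^\flat$ be $\G$
multiplied by a smooth function of $r/\lambda$ that vanishes near $0$ and equals
$1$ for $r\ge\lambda$. Put $\bm A=\zeta\bm I+[\G^\flat(x_i,x_k)]$ and
\begin{equation}
\bm H=\begin{bmatrix}\eps+\gamma\bm G_r^\dagger\bm G_r&\bm A^\dagger\\
-\bm A&\eps+\gamma\bm G_t^T\bm G_t^*\end{bmatrix},\qquad
\bm R_\eps=\bm I-\gamma\bm G_r\bm Z\bm G_r^\dagger,\label{eq:H}
\end{equation}
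where $\bm Z$ is the upper-left $M\times M$ block of $\bm H^{-1}$. We have
$\Re\bm H\ge\Re\eps$ for every $\tau$. For $\eps>0$,
$\bm Z^{-1}\ge\gamma\bm G_r^\dagger\bm G_r$, so that $0\le\bm R_\eps\le\bm I$. If
$\bm A$ is replaced by $\zeta\bm I+\bm S$, block elimination gives
$\bm R_0=(\bm I+\gamma^2\bm K\bm K^\dagger)^{-1}$.

Let $\Gamma_r(x,y)=\bm g_r(x)^\dagger\bm g_r(y)$,
$\Gamma_t(x,y)=\bm g_t(x)^T\bm g_t(y)^*$ and
\[
\bm\Lambda=\begin{bmatrix}\gamma\Gamma_r&\G^{\flat*}&\gamma\Gamma_r\\
-\G^\flat&\gamma\Gamma_t&0\\ \gamma\Gamma_r&0&\gamma\Gamma_r\end{bmatrix}.
\]
When its indices are grouped by scatterer, $\bm H$ has the $2\times2$ blocks
$\bm a\delta_{ik}+\ul{\bm\Lambda}(x_i,x_k)$. The random counterparts of $\bm k$,
$\bm h$ and $\bm m$ are
\[
\bm k_X(x)=\bm\Lambda(x,x)-\sum_{i,k}\bm\Lambda(x,x_i)(\bm H^{-1})_{ik}
\bm\Lambda(x_k,x),\qquad
\bm h_X=\bm a+\ul{\bm k}_X,\qquad\bm m_X=\bm h_X^{-1}.
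\]
The matrix $\bm h_X(x)$ is a Schur complement for the cloud $X\cup x$, so
$\Re\bm h_X\ge\Re\eps$. With $X_k=X\setminus x_k$, block inversion gives
\begin{equation}
\begin{gathered}
\gamma\,(\bm g_r^\dagger\bm R_\eps\bm g_r)(x)=(\bm k_X)_{33}(x),\qquad
\gamma\,(\bm g_r^\dagger\bm R_\eps\bm g_r)(x_k)
=(\bm k_{X_k}-\bm k_{X_k}\bm m_{X_k}\bm k_{X_k})_{33}(x_k),\\
\mathrm{Tr}(\bm I-\bm R_\eps)=\sum_k(\bm m_{X_k}\bm k_{X_k})_{13}(x_k),\qquad
\mathrm{Tr}\,\bm Z=\sum_k(\bm m_{X_k})_{11}(x_k).
\end{gathered}\label{eq:schur}
\end{equation}
We will show that $\bm k_X\to\bm k$, and then remove $\eps$.

\subsection{From Waves to Lines}

Write $\dl y=\lambda^{-q}dy$, and let $\|\cdot\|_r$ be the norm of
$L^r(\Omega,\dl y)$. Kernels act by integration against $\dl y$. With this
convention, $\G$ is the outgoing inverse of $(\nabla^2+\kappa^2)/(2j\kappa)$. Fix
a smooth cutoff $\chi\ge0$ that equals $1$ near $\Omega$ and is supported in a
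compact convex set disjoint from the planes of the panels.

\begin{lemma}\label{lem:bounds}
Let $u$ be $\bm g(\cdot)^\dagger\bm w$ with $\|\bm w\|\le1$ (for either array),
or $\G^\flat f$ with $\|f\|_2\le1$, or $\G^\flat(\cdot,x)$ with $x\in\Omega$. Then
\begin{equation}
\|u\|_\infty+\|u\|_2\le C,\qquad\|u\|_4^4\le C\lambda^{1/2}.\label{eq:flat}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The $(s,s')$ entry of $\int\chi\bm g\bm g^\dagger\dl y$ is an oscillatory
integral with phase $\kappa(\|s-y\|-\|s'-y\|)$. The gradient of the phase is
comparable to $\kappa\|s-s'\|$, and its higher derivatives are at most of that
order. Integration by parts bounds the entry by $C(1+\|s-s'\|/\lambda)^{-3}$.
Schur's test then bounds $\bm g^\dagger\bm w$ in $L^2(\dl y)$ on a neighborhood
of $\Omega$. The first part of (R1) does the same for $\G f$. In both cases the
second part of (R1) gives $\|u\|_4^4\le C\lambda^{q/2}$. By Young's inequality,
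$\G-\G^\flat$ has norm $O(\lambda)$ on $L^2$ and $O(\lambda^{3/4})$ from $L^2$ to
$L^4$. The remaining bounds follow from
$|\G^\flat|\le C(1+r/\lambda)^{-q/2}$ and the Cauchy--Schwarz inequality.
\end{IEEEproof}

Fix $x\in\Omega$. Let $\mathcal H_x$ be the space $L^2(d\theta\,dt)$ on the set
$\{(\theta,t):x+t\theta\in\Omega\}$. To $\varphi\in\mathcal H_x$ we associate a
wave focused at $x$:
\[
(J\varphi)(x+t\theta)=\G_0(t)\varphi(\theta,t)+\G_0(t)^*\varphi(-\theta,-t),
\qquad t>0 .
\]
Then $\|J\|\le\sqrt2$, and $J$ commutes with multiplication by functions of
position. By the Riemann--Lebesgue lemma,
$\langle J\varphi',J\varphi\rangle\to\langle\varphi',\varphi\rangle$.

\begin{lemma}\label{lem:ray}
For all $i,l$ and all $\varphi\in\mathcal H_x$, the functions
\[
\Lambda_{il}J\varphi-JL_{il}\varphi,\qquad
\Lambda_{il}(\cdot,x)-JL_{il}(\cdot,0),\qquad
\Lambda_{il}(x,\cdot)^*-JL_{il}(0,\cdot)
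\]
tend to zero in $\|\cdot\|_2$. Here $L_{il}$ acts on $\varphi$ in the variable $t$.
\end{lemma}

\begin{IEEEproof}
Conjugating $J\varphi$ reverses the orientation of the lines. It is therefore
enough to treat $\Gamma_r$ and $\G$. For these kernels the third assertion follows
from the second by symmetry, and the second assertion for $\G^\flat$ follows from
\eqref{eq:G0}.

\emph{Back-propagation from the array.} Let $a$ be smooth on the Rx panel. We
claim that
\begin{equation}
\Big\|\sum_sa(s)\G(s,\cdot)^*\G(s,x)-J(\beta_ra)\Big\|_2\to0,\label{eq:back}
\end{equation}
where on the right $a$ is evaluated at the point at which the line meets the
panel. By Lemma~\ref{lem:bounds} we may assume that $a$ vanishes near the edge.
Apply Poisson summation at $y=x+t\theta$. The dual lattice is
$2\kappa\mathbb Z^q$, while the tangential gradient of $\|s-x\|-\|s-y\|$ has norm
uniformly smaller than $2$. So the sum equals $(2/\lambda)^q$ times the
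corresponding integral, up to $O(\lambda^\infty)$.

Write the phase as $\kappa t\cdot(\|s-x\|-\|s-y\|)/t$. The second factor is
smooth down to $t=0$. It is stationary only where the line $x+\mathbb R\theta$
meets the panel, and that point is nondegenerate. If the point is $s=y+d\theta$
with $d>0$, then $\|s-x\|-\|s-y\|$ has value $t$ there, and Hessian
$-t/(d(d+t))$ transversally to the line. Stationary phase gives
$\beta_ra\,\G_0(t)$, the factor $1/\cos\vartheta$ coming from the tilt of the
panel. A point behind $x$ gives $\beta_r(x,-\theta)a\,\G_0(t)^*$ in the same way.
For $t\ge\lambda$ the error is $O((\lambda/t)^{q/2+1})$, and the region
$t<\lambda$ is negligible. This proves \eqref{eq:back}. The choice $a=1$ gives the
second assertion for $\Gamma_r$.

\emph{Propagation.} The operators are uniformly bounded. So we may take $\varphi$
smooth, with compact support in the set where $t\ne0$ and $x+t\theta$ is interior
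to $\Omega$. Let $e_\theta(y)=e^{j\kappa\theta\cdot(y-x)}$. For any smooth
amplitude $\Phi$, stationary phase on $\Sq$ gives
\begin{equation}
\int e_\theta(y)\Phi(y,\theta)\,d\theta
=J[\Phi(x+t\theta,\theta)](y)+O\big((\lambda/\|y-x\|)^{q/2+1}\big),
\quad\|y-x\|\ge\lambda.\label{eq:sphere}
\end{equation}
Choose $\Phi(y,\theta)=\chi(y)\varphi(\theta,\theta\cdot(y-x))$, and put
\[
V\Phi=\int_0^\infty\Phi(y-t\theta,\theta)\,dt,\qquad
\Theta=\sum_{n=0}^4\Big(-\frac{V\nabla^2}{2j\kappa}\Big)^nV\Phi .
\]
Then $(\nabla^2+\kappa^2)(e_\theta\Theta)/(2j\kappa)=e_\theta\Phi+O(\lambda^5)$ on
bounded sets. Let the ball of radius $D-1$ about the origin contain the panels
and the support of $\chi$. Cut $\Theta$ off smoothly in $\theta\cdot y\ge D$. The
resulting wave has compact support, so it equals $\G$ applied to its source. The
cutoff adds a source at points $z$ with $\theta\cdot z\ge D$. Its field in the
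ball is $O(\lambda^\infty)$, because the phase $\|y-z\|+\theta\cdot z$ has
$z$-derivative at least $1$ along $\theta$. Hence, uniformly on the ball,
\[
\G(e_\theta\Phi)=e_\theta\Theta+O(\lambda^4).
\]
Integrating in $\theta$ and using \eqref{eq:sphere}, we obtain
$\G J\varphi-J\int_{-\infty}^t\varphi\to0$, as required. At the array elements we
obtain $(\G J\varphi)(s)=a(s)\G(s,x)$, up to a vector whose norm tends to zero.
Here $a(s)=\int\varphi(\theta,t)\,dt$, with $\theta$ pointing from $x$ to $s$.
There is no incoming term, since $\chi$ vanishes beyond the panel. Now
\eqref{eq:back} gives the first assertion for $\Gamma_r$.
\end{IEEEproof}

\subsection{Averaging over the Cloud}

\begin{proposition}\label{prop:cloud}
For every $x\in\Omega$, $\gamma\ge0$ and $\eps>0$, $\bm k_X(x)\to\bm k(x)$ in mean
square. The second moments are bounded uniformly in $x$ and $\lambda$.
\end{proposition}

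\begin{IEEEproof}
Let $\bm f$ consist of the first two components of a column of
$\bm\Lambda(\cdot,x)$, and let $\bm f'$ be obtained likewise from
$\bm\Lambda(x,\cdot)^\dagger$. Both satisfy \eqref{eq:flat}. Write $\bm f(X)$ for
the vector of samples. We must find the limit of
\[
F(X)=\bm f'(X)^\dagger\bm c,\qquad\bm c=\bm H^{-1}\bm f(X).
\]
The moment bound follows from $\|\bm H^{-1}\|\le1/\Re\eps$ and \eqref{eq:flat}.
Put $\bm u(z)=\bm f(z)-\ul{\bm\Lambda}(z,X)\bm c$, and define $\bm u'$ in the same
way from $\bm f'$ and the adjoint system. If a point $z$ is added to $X$, then
\begin{equation}
\text{the new component of $\bm c$ is }\bm m_X(z)\bm u(z),\qquad
F(X\cup z)-F(X)=\bm u'(z)^\dagger\bm m_X(z)\bm u(z).\label{eq:add}
\end{equation}
The estimates of Steps 1--3 are uniform in $x$. Since $\bm u$, $\bm u'$ and
$\bm h_X$ are always $O(1+M)$, events of probability $O(\lambda^{100})$ can be
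ignored in the expectations.

\emph{Step 1: bounded energy.} By \eqref{eq:flat} and Bennett's inequality,
$\|\bm f(X)\|\le C$ outside such an event. The same holds for $\|\bm c\|$ and, at
each fixed $z$, for $\|\bm h_X(z)\|$. By \eqref{eq:add} and the Mecke formula,
\begin{equation}
\E\int\|\bm u\|^2\rho\,\dl z\le C\,\E\int\|\bm m_X\bm u\|^2\rho\,\dl z+o(1)
=C\,\E\|\bm c\|^2+o(1)\le C.\label{eq:energy}
\end{equation}

\emph{Step 2: the energy is spread out.} We show that
$\E\|\bm u\|_{24}^{24}\to0$. Split $\bm c=(\bm c_1,\bm c_2)$ as in \eqref{eq:H}.
Then
\[
\gamma\|\bm G_r\bm c_1\|^2+\gamma\|\bm G_t^*\bm c_2\|^2
\le\Re\,\bm c^\dagger\bm f(X)\le C .
\]
So Lemma~\ref{lem:bounds} handles the terms of $\bm u$ that contain $\Gamma_r$ or
$\Gamma_t$, as well as $\bm f$. Up to conjugation, the other terms have the form
$\bm w(z)^T\bm d$, with $\bm w(z)=[\G^\flat(z,x_i)]_i$ and $\|\bm d\|\le C$. Let
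$N(z,z')=\bm w(z')^\dagger\bm w(z)$. The tensor powers $\bm w(z)^{\otimes12}$ have
Gram kernel $N^{12}$, so Schur's test gives
\begin{equation}
\|\bm w^T\bm d\|_{24}^{24}\le\|\bm d\|^{24}\sup_{z'}\|N(\cdot,z')\|_{12}^{12}.
\label{eq:tensor}
\end{equation}
The mean $\E N(\cdot,z')=\G^\flat[\rho\,\G^\flat(\cdot,z')^*]$ satisfies
\eqref{eq:flat}. The variance of $N$ is $O(\lambda^{1/2})$, and its summands are
at most $C(1+\|z-z'\|/\lambda)^{-1/2}$. Apply Bernstein's inequality on a net of
spacing $\lambda^4$, and use $\|\nabla N\|\le CM/\lambda$. Outside a negligible
event we get, for all $z,z'\in\Omega$,
\[
|N-\E N|\le C\big(\lambda^{1/4}+(1+\|z-z'\|/\lambda)^{-1/2}\big)\log^2\lambda .
\]
Thus \eqref{eq:tensor} is $O(\lambda^{1/2})$, which proves the claim.
Interpolation with \eqref{eq:energy} gives $\E\int\|\bm u\|^4\rho\,\dl z\to0$, and
likewise for $\bm u'$. By \eqref{eq:add} and the Poincar\'e inequality,
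$\mathrm{var}\,F\to0$. In particular, with $\bar{\bm h}\triangleq\E\bm h_X$,
\begin{equation}
\sup_z\E\|\bm h_X(z)-\bar{\bm h}(z)\|^2\to0.\label{eq:var}
\end{equation}

\emph{Step 3: the mean.} Let $\bar{\bm c}=\E[\bm m_X\bm u]$, and work in
$L^2(\rho\,\dl z)$. The Mecke formula gives $\E F=\langle\bm f',\bar{\bm c}\rangle$
and $\E\bm u=\bm f-\ul{\bm\Lambda}\rho\bar{\bm c}$. Therefore
\begin{equation}
(\bar{\bm h}+\ul{\bm\Lambda}\rho)\bar{\bm c}-\bm f
=\E[(\bar{\bm h}-\bm h_X)\bm m_X\bm u]\to0\label{eq:mean}
\end{equation}
in norm, by \eqref{eq:energy} and \eqref{eq:var}. The operator on the left has
real part at least $\eps$.

\emph{Step 4: identification.} Let $\eps\ge1$. Let $\bm\varphi$ and $\bm\varphi'$
be the parts of $\bm L(\cdot,0)$ and $\bm L(0,\cdot)^\dagger$ that correspond to
$\bm f$ and $\bm f'$. Put $\bm\xi=(\bm h+\ul{\bm L}\rho)^{-1}\bm\varphi$. From
$\bm\xi=\bm m(\bm\varphi-\ul{\bm L}\rho\bm\xi)$ we get $\|\bm\xi\|\le C/\eps$
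pointwise. By Lemma~\ref{lem:ray},
\[
(\bar{\bm h}+\ul{\bm\Lambda}\rho)J\bm\xi
=\bm f+(\bar{\bm h}-\bm h)J\bm\xi+o(1).
\]
Comparison with \eqref{eq:mean} gives, with $C$ independent of $\eps$ and $x$,
\begin{equation}
\Big|\E F-\iint\bm\varphi'^\dagger\bm\xi\,\rho\,dt\,d\theta\Big|^2
\le\frac C{\eps^4}\int_\Omega
\frac{\|\bar{\bm h}(y)-\bm h(y)\|^2}{\|x-y\|^q}\,dy+o(1).\label{eq:contr}
\end{equation}
Since $\bm\Lambda(x,x)\to\int\bm L(0,0)\,d\theta$, the same bound holds for
$\|\E\bm k_X(x)-\bm k(x)\|^2$, and hence for $\|\bar{\bm h}(x)-\bm h(x)\|^2$.
Along any sequence $\lambda\to0$, let
$\delta=\sup_x\limsup\|\bar{\bm h}(x)-\bm h(x)\|^2<\infty$. The reverse Fatou
lemma gives $\delta\le C\eps^{-4}\delta$. So $\delta=0$ for large $\eps$, and the
proposition follows for such $\eps$.

Finally, $\bm k_X(x)-\bm k(x)$ is holomorphic on $\Re\eps>0$, with values in the
square-integrable random matrices. It is locally bounded, uniformly in $\lambda$.
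Vitali's theorem extends the convergence to the whole half-plane.
\end{IEEEproof}

\subsection{Removal of the Regularization}

Without absorption, the FL matrix may be nearly singular because of resonances.
The transport system itself shows that these are few.

\begin{lemma}\label{lem:wegner}
Let $0<\eps\le1$. With probability tending to one, $\bm A$ has at most
$C\eps^{1/4}\lambda^{-q}$ singular values below $\eps$, where $C$ does not depend
on $\eps$.
\end{lemma}

\begin{IEEEproof}
Take $\gamma=0$, so that $\bm Z=\eps(\eps^2+\bm A^\dagger\bm A)^{-1}$. The number
in question is at most $2\eps\,\mathrm{Tr}\,\bm Z$. By \eqref{eq:schur},
Proposition~\ref{prop:cloud} and the Mecke formula,
$\lambda^q\mathrm{Tr}\,\bm Z\to\int\rho\,m_{11}$ in probability. Since $\bm A$ is
symmetric, each diagonal $2\times2$ block of $\bm H^{-1}$ has the form
$\left[\begin{smallmatrix}d&-w^*\\w&d\end{smallmatrix}\right]$ with $d$ real. It
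is thus a multiple of a unitary matrix, and so is the limit $\bm m(x)$. Putting
$\eta=\eps/\|\bm h\|\in(0,1]$, we get $\eps m_{11}\le\eta$. By the
Cauchy--Schwarz inequality, it suffices to show that $f\triangleq\rho\eta^2$ has
integral $O(\sqrt\eps)$.

Use \eqref{eq:ward} with $\|\bm v\|=1$ and $\delta=\eps$. The function $\bm\psi$
jumps by a unit vector at $t=0$, and elsewhere
$\|d\bm\psi/dt\|\le\rho\|\bm\psi\|/\eps$. Hence
$\|\bm\psi\|\ge\frac12e^{-\sup\rho}$ on $(0,\eps)$ or on $(-\eps,0)$. Integrating
\eqref{eq:ward} in $\theta$ gives
\[
\int_\Sq\min_\pm f^\pm(x,\theta)\,d\theta\le C\|\bm h(x)\|=\frac{C\eps}{\eta(x)},
\qquad f^\pm\triangleq\frac1\eps\int_0^\eps f(x\pm t\theta)\,dt .
\]
For $s>0$, the set $\{\min_\pm f^\pm>s\}$ therefore contributes at most $C\eps/s$
to $\iint f\,dx\,d\theta$. Next, divide each line into intervals of length
$\eps$. In any one of them, the set $\{f^+\le s\}$ carries $f$-mass at most
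$s\eps$, as one sees from its leftmost point. The same holds for $f^-$. Only
$O(1/\eps)$ intervals meet $\Omega$. So $\int f\le C(s+\eps/s)$, and we take
$s=\sqrt\eps$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
By Lemma~\ref{lem:bounds},
$\|\int_\Omega\bm g_r\bm g_r^\dagger dx\|_F^2\le C\lambda^q$ and
$\E\|\bm G_r^\dagger\bm G_r\|_F^2\le C\lambda^{-q}$. Hence every Hermitian matrix
$\bm E$, random or not, satisfies
\begin{equation}
\int_\Omega|\bar{\bm g}_r^\dagger\bm E\bar{\bm g}_r|\,dx
+\lambda^q\sum_k|\bar{\bm g}_r^\dagger\bm E\bar{\bm g}_r|(x_k)
+\lambda^q|\mathrm{Tr}\,\bm E|\le Y\lambda^{q/2}\|\bm E\|_F,\label{eq:frob}
\end{equation}
where $Y$ does not depend on $\bm E$ and $\E Y^2\le C$.

Fix $\gamma,\delta>0$. The rank of $\zeta\bm I+\bm S-\bm A$ is at most the number
of scatterers with a neighbor within distance $\lambda$. This number has mean
$O(\lambda^{1-q})$. Also, $\|\bm G_r\|_F^2+\|\bm G_t\|_F^2\le CM$. Together with
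Lemma~\ref{lem:wegner}, this gives a constant $D=D(\delta)$ with the following
property. With probability tending to one, changes of rank at most
$\delta\lambda^{-q}$ turn $\bm G_r$ and $\bm G_t$ into matrices of norm at most
$D$, and turn both $\bm A$ and $\zeta\bm I+\bm S$ into one matrix whose inverse
has norm at most $D$.

For the modified matrices and $\eps=0$, suppose that $\bm H\bm c=\bm f$. Taking
real parts gives
$\gamma\|\bm G_r\bm c_1\|^2+\gamma\|\bm G_t^*\bm c_2\|^2\le\|\bm c\|\|\bm f\|$. The
two block rows then give
\[
\|\bm c\|\le2D\big(\|\bm f\|+D\sqrt{\gamma\|\bm c\|\|\bm f\|}\big).
\]
So $\bm H^{-1}$ is bounded in terms of $D$ and $\gamma$, and
$\|\bm R_\eps-\bm R_0\|\le C_D\eps$ for small $\eps$. Undoing the modifications
changes these contractions by matrices of rank $O(\delta\lambda^{-q})$. Thus, with
probability tending to one,
\begin{equation}
\lambda^q\|\bm R_\eps-(\bm I+\gamma^2\bm K\bm K^\dagger)^{-1}\|_F^2
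\le C\delta+C_D\eps^2.\label{eq:remove}
\end{equation}

For fixed $\eps$, \eqref{eq:schur}, Proposition~\ref{prop:cloud}, the Mecke
formula and dominated convergence give
\[
\gamma\bm g_r^\dagger\bm R_\eps\bm g_r\Rightarrow
\big(k_{33},(\bm k-\bm k\bm m\bm k)_{33}\big),\qquad
\lambda^q\mathrm{Tr}(\bm I-\bm R_\eps)\to\int\rho\,(\bm m\bm k)_{13}.
\]
By \eqref{eq:frob}, \eqref{eq:remove} and the law of large numbers, these
deterministic limits are Cauchy as $\eps\downarrow0$, in the stated norms. The
same estimates give the asserted convergence for $\phi(t)=(1+\gamma^2t)^{-1}$.

These functions and the constants span a dense subspace of $C([0,\infty])$. The
limits are positive and linear in $\phi$, so they are represented by probability
measures on $[0,\infty]$. The modification above shows that at most
$3\delta\lambda^{-q}$ singular values of $\bm K$ exceed $D^3$. By \eqref{eq:frob},
no mass lies at infinity, and the convergence extends to all bounded continuous
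$\phi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th2}]
Cap the singular values of $\bm K$ at $D$. Apply (R4) conditionally on $X$, along
subsequences on which the eigenvalue law converges almost surely. Then apply
Theorem~\ref{th1} to the resulting bounded function of $\bm K\bm K^\dagger$.
Removing the cap changes the resolvent of $\bm K_n\bm K_n^\dagger$ at $z<0$ by a
bounded matrix, whose normalized rank vanishes as $D\to\infty$. So the capped
values of $v$, $b$, $\omega$ tend to the uncapped ones, and \eqref{eq:frob} gives
\[
\bar{\bm g}_r^\dagger(\bm K_n\bm K_n^\dagger-z)^{-1}\bar{\bm g}_r\Rightarrow
\Big(\int\frac{b\,d\nu_x^\circ}{t-\omega},
\int\frac{b\,d\nu_x^\bullet}{t-\omega}\Big).
\]
As in the previous proof, this produces the measures $\tilde\nu_x^\star$ and
extends to bounded continuous test functions.

By (R4), $t_*$ exists and is not an atom of $\tilde\mu$. Also
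$M/N_R\to n_0/n_R$. Let continuous functions $\phi$ decrease to $1_{[0,t_*]}$.
Then $\lambda^q\|\widetilde{\bm P}_r-\phi(\bm K_n\bm K_n^\dagger)\|_F^2$ becomes
arbitrarily small in probability, and \eqref{eq:frob} gives the limit of
$\mathcal P_r$. Since $\bm S$ is symmetric, transposing \eqref{eq:model} exchanges
the arrays. This gives the limit of $\mathcal P_t$, with $c$ and $\sigma^2$
replaced by $1/c$ and $c\sigma^2$.
\end{IEEEproof}

\section{Explicit Results}\label{sec:explicit}

In this section $\beta_t\beta_r\equiv0$, that is, no segment joining the two
panels meets $\Omega$. Coplanar arrays are an example. The transport system then
reduces to scalar Riccati equations, as Eilenberger's equation does~\cite{SM}.

\begin{proposition}\label{prop:riccati}
Let $\beta_t\beta_r\equiv0$ and $\eps>0$. Then
$\bm h=\left[\begin{smallmatrix}h_r&\alpha^*\\-\alpha&h_t\end{smallmatrix}\right]$
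with $h_r,h_t>0$. Put $\Delta=h_rh_t+|\alpha|^2$, and let $I_t(x,\theta)$ and
$I_r(x,\theta)$ solve
\begin{equation}
\theta\cdot\nabla I_t=\frac\rho\Delta(h_t-2\Re\alpha\,I_t-h_rI_t^2),\qquad
-\theta\cdot\nabla I_r=\frac\rho\Delta(h_r-2\Re\alpha\,I_r-h_tI_r^2),
\label{eq:ric}
\end{equation}
with $I_t=\gamma\beta_t$ where the line enters $\Omega$ and $I_r=\gamma\beta_r$
where it leaves. Then
\begin{equation}
(h_t-\eps,\ h_r-\eps,\ \zeta-\alpha)
=\int_\Sq\frac{(I_t,\ I_r,\ I_tI_r)}{1+I_tI_r}\,d\theta.\label{eq:ricclose}
\end{equation}
Let $I_t^\infty$ be the exit value of $I_t$, and put
\[
T=\frac{\gamma\beta_r}{1+\gamma\beta_rI_t^\infty},\qquad
E=T\exp\Big(-\int_0^\infty\frac\rho\Delta(\alpha+h_rI_t)(x+t\theta)\,dt\Big).
\]
Then $k_{33}=\int T\,d\theta$, $k_{13}=\int E\,d\theta$,
$k_{23}=\int I_tE\,d\theta$, and
\begin{equation}
\Delta\,(\bm k\bm m\bm k)_{33}
=h_t|k_{13}|^2-2\Re(\alpha k_{13}k_{23}^*)-h_r|k_{23}|^2.\label{eq:contrast}
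\end{equation}
\end{proposition}

\begin{IEEEproof}
Suppose that $\bm h$ has the stated form. Then \eqref{eq:ric} has bounded
nonnegative solutions. For $t\ne0$, each column $\bm\psi$ of $\bm\Psi$ satisfies
\[
\dot\psi_1=\frac\rho\Delta(\alpha\psi_1+h_r\psi_2),\qquad
\dot\psi_2=\frac\rho\Delta(h_t\psi_1-\alpha^*\psi_2).
\]
Take $\bm\psi=\ul{\bm\Psi}\bm v$. Since $\beta_t\beta_r=0$, the end conditions are
$\psi_2=\gamma\beta_t\psi_1$ at $-\infty$ and $\psi_1=-\gamma\beta_r\psi_2$ at
$+\infty$. Hence $\psi_2=I_t\psi_1$ for $t<0$ and $\psi_1=-I_r\psi_2$ for $t>0$.
The jumps at zero give $\psi_2(0)=I_t(\psi_1(0)+v_2)$ and
$\psi_1(0)=I_r(v_1-\psi_2(0))$. Solving this pair shows that $\bm a+\ul{\bm k}$
again has the stated form, with entries given by \eqref{eq:ricclose}. By
Lemma~\ref{lem:fix}, so does the solution.

In the third column, $\psi_2=I_t\psi_1$ on the whole line, and
$\psi_3=\psi_1(\infty)=\gamma\beta_r(1-\psi_2(\infty))$. Thus $\psi_3=T$ and
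$\psi_1(0)=E$. Conjugation by $\mathrm{diag}(1,-1,1)$ turns $\bm L$ and $\bm m$
into their adjoints. So $k_{31}=k_{13}^*$ and $k_{32}=-k_{23}^*$, which gives
\eqref{eq:contrast}.
\end{IEEEproof}

The form \eqref{eq:contrast} measures the difference between a scatterer and its
background, and it is indefinite. To see the consequence, let the scatterers be
absorbing. Let $I$ be the bounded solution of the radiative transfer equation
\begin{equation}
\theta\cdot\nabla I=\rho|\tau|^2(U-2\Re\zeta\,I),\qquad U=\int_\Sq I\,d\theta,
\qquad I=\beta_t\text{ on entry}.\label{eq:rte}
\end{equation}
For $i=0,1$ put
$F_i(x)=\int\beta_rI^i\exp\big(\tau^*\int_0^\infty\rho(x+t\theta)\,dt\big)d\theta$,
and set
\[
Q=\frac{|\tau|^2}{B_r}\big(U|F_0|^2-2\Re(\zeta F_0F_1^*)\big).
\]

\begin{theorem}\label{th3}
Assume that $\beta_t\beta_r\equiv0$, $2\Re\zeta>|\Sq|$ and
$n_0<\min\{n_T,n_R\}$. There is $c_0>0$, depending only on $n_0,n_T,n_R$, such that
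\[
\mathcal P_r^\circ(x)-\mathcal P_r^\bullet(x)=\sigma^{-2}\big(c_0Q(x)+o(1)\big)
\quad\text{as }\sigma\to\infty,
\]
uniformly for $\rho$-almost every $x$. For every absorbing $\tau$ there are a
density and panels that satisfy these assumptions and have $Q<0$ on a nonempty
open set where $\rho>0$.
\end{theorem}

\begin{IEEEproof}
\emph{First moments.} View \eqref{eq:ric}--\eqref{eq:ricclose} as a fixed-point
equation for the real bounded functions $(h_t,h_r,\zeta-\alpha)$. It is analytic
near zero. At $\eps=\gamma=0$, its derivative at zero has norm at most
$|\Sq|/(2\Re\zeta)<1$. So for small $(\eps,\gamma)$ it is a contraction near zero,
and its fixed point is analytic in $(\eps,\gamma)$. For $\eps>0$ and $\gamma\ge0$
it preserves $h_t,h_r\ge\eps$, so this fixed point is the solution of
Lemma~\ref{lem:fix}.

We may therefore put $\eps=0$ in \eqref{eq:mu}--\eqref{eq:nub} for small
$\gamma$. Then $h_t,h_r,I_t,I_r$ are odd in $\gamma$, while $\alpha$ is even. It
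follows that the integrals of $(1+\gamma^2t)^{-1}$ against $\mu$, $\nu_x^\circ$
and $\nu_x^\bullet$ are power series in $\gamma^2$ with a common radius of
convergence. Hence these measures have a common compact support. To leading order
in $\gamma$,
\[
I_t=\gamma I,\qquad h_t=\gamma U,\qquad k_{13}=\gamma F_0,\qquad
k_{23}=\gamma^2F_1 .
\]
Comparing the coefficients of $\gamma^3$ in \eqref{eq:nuo}, \eqref{eq:nub} and
\eqref{eq:contrast} gives
\begin{equation}
\int t\,d\nu_x^\bullet-\int t\,d\nu_x^\circ=Q(x).\label{eq:mom}
\end{equation}

\emph{Strong noise.} Divide $\bm K_n$ by $\sigma$. In \eqref{eq:DS} this replaces
$\sigma$ by $1$ and $t$ by $t/\sigma^2$. At $\sigma=\infty$ the equation becomes
$(1+zv)(1+cv)=v$, which defines the Marchenko--Pastur law $\mu_c$. The threshold
$t_*$ tends to a point $t_0$ inside its bulk. Join $t_0$ to a real point beyond all
the supports by an arc in the upper half-plane. On the closed arc the root $v$ is
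simple and $\omega\ne0$. By the implicit function theorem and analytic
continuation, $b$ and $\omega$ extend to a neighborhood of the arc and converge
uniformly there. Moving the starting point to $t_*$, Stieltjes inversion gives
\[
1-\mathcal P_r^\star=\frac1\pi\,\mathrm{Im}\int_{\rm arc}
\Big(-\frac b\omega-\frac b{\sigma^2\omega^2}\int t\,d\nu_x^\star\Big)dz
+O(\sigma^{-4}).
\]
At $\sigma=\infty$ we have $-b/\omega^2=(1+(z-1)v)/c$, which is the Stieltjes
transform of $(t-1)\,d\mu_c/c$. With \eqref{eq:mom} this proves the expansion, and
$c_0=c^{-1}\int_{t_0}^\infty(t-1)\,d\mu_c$. This constant is positive because
$\mu_c$ has mean one.

\emph{Example.} Let $\Omega$ be the unit ball, and let $\rho$ be a large constant
on it. Take a Tx panel of side $D\ge10$, centered at $-D\bm e_1$ and normal to
$\bm e_1$, with $D$ so large that $n_T>n_0$. Uniformly in $D$, $\beta_t$ is
bounded, is at least $1$ for $\theta$ near $\bm e_1$, and vanishes for $\theta$
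near $\bm e_2$.

Follow the chord $-\frac12\bm e_1+t\bm e_2$. It enters the ball at a point lit by
the Tx array. Within distance $1/\rho$ of that point, the unscattered part of $I$
bounds $U$ from below. So at distance $1/\rho$, $I(\cdot,\bm e_2)$ exceeds a
positive constant that does not depend on $\rho$. At the midpoint of the chord,
however, $I\to0$ as $\rho\to\infty$. Indeed, the expansion of $I$ in orders of
scattering is dominated by a geometric series of ratio $|\Sq|/(2\Re\zeta)$, and
each term tends to zero in the interior because the free paths shrink. Fix a large
$\rho$. Then $I(\cdot,\bm e_2)$ decreases somewhere on the chord, and by
\eqref{eq:rte},
\[
U(x)-2\Re\zeta\,I(x,\bm e_2)<0
\]
at some interior point $x$.

By the integral form of \eqref{eq:rte}, $U$ is continuous in the interior, and so
is $I$ for $\theta$ near $\bm e_2$. Take an Rx panel normal to $\bm e_2$ with
$n_R>n_0$, and move it far away along $\bm e_2$. Then $\beta_t\beta_r\equiv0$, and
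$F_1/F_0\to I(\cdot,\bm e_2)$ uniformly near $x$. Hence $Q<0$ near $x$.
\end{IEEEproof}

The last step has a simple reading. Under strong noise, a distant Rx array sees a
scatterer as a dip where the radiance grows along the ray towards the array.
Where the radiance decays, the scatterer removes more from that ray than it adds,
and the dip is reversed.

\section{Conclusions}\label{sec:concl}

For a Poisson cloud of identical FL scatterers and flat arrays, one nonlinear
transport system determines the short-wavelength limit of the singular values of
the MDM, at any optical thickness. When each array outnumbers the scatterers by a
fixed ratio, it also determines the three TR-MUSIC null spectra at any fixed noise
level. The spectra are self-averaging, but under strong noise a scatterer in an
absorbing cloud can raise the null spectrum above its background. The convergence
proved here is in mean over positions. Rates, uniformity over all the scatterers,
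and the fluctuation law that would replace the chi-square law of~\cite{CSR} remain
open.

\begin{thebibliography}{99}
\bibitem{Fink} M.~Fink, ``Time-reversal mirrors,'' \emph{J. Phys. D}, vol.~26, 1993.
\bibitem{Devaney} A.~J. Devaney, ``Time reversal imaging of obscured targets from multistatic data,'' \emph{IEEE Trans. Antennas Propag.}, vol.~53, 2005.
\bibitem{Marengo} E.~A. Marengo and F.~K. Gruber, ``Subspace-based localization and inverse scattering of multiply scattering point targets,'' \emph{EURASIP J. Adv. Signal Process.}, 2007.
\bibitem{CRS} D.~Ciuonzo, G.~Romano, and R.~Solimene, ``Performance analysis of time-reversal MUSIC,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\bibitem{CSR} D.~Ciuonzo and P.~Salvo Rossi, ``Non-colocated time-reversal MUSIC: High-SNR distribution of null spectrum,'' arXiv:1701.07516, 2017.
\bibitem{Garnier} J.~Garnier and K.~S{\o}lna, ``Applications of random matrix theory for sensor array imaging with measurement noise,'' \emph{MSRI Publ.}, vol.~65, 2014.
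\bibitem{Fannjiang} A.~C. Fannjiang, ``The MUSIC algorithm for sparse objects: a compressed sensing analysis,'' \emph{Inverse Problems}, vol.~27, 2011.
\bibitem{FN} A.~Fannjiang and C.~Nguyen, ``Certified spherical MUSIC for 3D localization under adversarial subspace perturbations,'' arXiv:2609.03264, 2026.
\bibitem{Aubry} A.~Aubry and A.~Derode, ``Singular value distribution of the propagation matrix in random scattering media,'' \emph{Waves Random Complex Media}, vol.~20, 2010.
\bibitem{SG} S.~E. Skipetrov and A.~Goetschy, ``Eigenvalue distributions of large Euclidean random matrices for waves in random media,'' \emph{J. Phys. A}, vol.~44, 2011.
\bibitem{EE} D.~Eng and L.~Erd\H{o}s, ``The linear Boltzmann equation as the low density limit of a random Schr\"odinger equation,'' \emph{Rev. Math. Phys.}, vol.~17, 2005.
\bibitem{BBD} S.~Bachmann, M.~Butz, and W.~De Roeck, ``Disordered quantum wires: microscopic origins of the DMPK theory and Ohm's law,'' \emph{J. Stat. Phys.}, vol.~148, 2012.
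\bibitem{GG} D.~Gaspard and A.~Goetschy, ``Radiant field theory: a transport approach to shaped wave transmission through disordered media,'' \emph{Phys. Rev. Lett.}, 2025.
\bibitem{Nazarov} Yu.~V. Nazarov, ``Limits of universality in disordered conductors,'' \emph{Phys. Rev. Lett.}, vol.~73, 1994.
\bibitem{Eilenberger} G.~Eilenberger, ``Transformation of Gorkov's equation for type II superconductors into transport-like equations,'' \emph{Z. Phys.}, vol.~214, 1968.
\bibitem{Agmon} S.~Agmon, ``Spectral properties of Schr\"odinger operators and scattering theory,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~2, 1975.
\bibitem{Sogge} C.~D. Sogge, ``Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds,'' \emph{J. Funct. Anal.}, vol.~77, 1988.
\bibitem{KTZ} H.~Koch, D.~Tataru, and M.~Zworski, ``Semiclassical $L^p$ estimates,'' \emph{Ann. Henri Poincar\'e}, vol.~8, 2007.
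\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\bibitem{EH} C.~J. Earle and R.~S. Hamilton, ``A fixed point theorem for holomorphic mappings,'' \emph{Proc. Sympos. Pure Math.}, vol.~16, 1970.
\bibitem{DS1} R.~B. Dozier and J.~W. Silverstein, ``On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices,'' \emph{J. Multivariate Anal.}, vol.~98, 2007.
\bibitem{DS2} R.~B. Dozier and J.~W. Silverstein, ``Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices,'' \emph{J. Multivariate Anal.}, vol.~98, 2007.
\bibitem{HLNV} W.~Hachem, P.~Loubaton, J.~Najim, and P.~Vallet, ``On bilinear forms based on the resolvent of large random matrices,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, 2013.
\bibitem{HRS} J.~W. Helton, R.~Rashidi Far, and R.~Speicher, ``Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints,'' \emph{Int. Math. Res. Not.}, 2007.
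\bibitem{Girko} V.~L. Girko, ``Circular law,'' \emph{Theory Probab. Appl.}, vol.~29, 1985.
\bibitem{SM} N.~Schopohl and K.~Maki, ``Quasiparticle spectrum around a vortex line in a $d$-wave superconductor,'' \emph{Phys. Rev. B}, vol.~52, 1995.
\end{thebibliography}

\end{document}
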